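# Ascertaining Conditional Independence When Directed and Undirected Graphical Models Are Combined

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A Bayesian network (BN) and a Markov random field (MRF) that describe the same distribution can jointly imply conditional independencies that neither graph displays. We show that these independencies can be computed, and that the problem is EXPTIME-complete. Our algorithm is sound and complete for any collection of directed, undirected and hybrid factor graphs that share an ordering of the variables. It allows zero probabilities and finite state spaces of any size. The algorithm alternates between deducing which configurations must be possible and solving a linear program in expected log-probabilities. When an independence is not implied, it yields a counterexample supported on $2^{O(n^2)}$ configurations of the $n$ variables. The lower bound holds for one BN and one chordal MRF, so no polynomial-time separation rule can find all the independencies of such a pair. Without a shared ordering, the problem is known to be undecidable.*

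## 1 INTRODUCTION

Directed and undirected graphs record different kinds of knowledge, and we often have both kinds about one system. Frey (2003) extended factor graphs so that a single diagram could hold both. His main example is a mixture of experts, for which a BN shows some independencies, an MRF shows others, and a directed factor graph shows them all. The example raises a general question. If a distribution obeys both a directed and an undirected model, which independencies must it have? Any exact unification of the two kinds of model has to answer this question.

The answer is known for each kind separately. For one BN, d-separation is sound and complete (Geiger, Verma and Pearl 1990). An MRF is described by *saturated* statements, which mention every variable. The semigraphoid axioms find all consequences of such statements (Geiger and Pearl 1993; Gyssens, Niepert and Van Gucht 2014).

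Much less is known about combinations. Independence has no finite axiomatization of the usual kind (Studený 1992), and its general implication problem is undecidable (Kühne and Yashfe 2022; Li 2023). Del Sagrado and Moral (2003) studied how to combine BNs, and Li (2024) proved that the joint consequences of just two BNs are undecidable. For scalar Gaussian variables, algebraic methods have been applied to a BN with one extra statement (Drton et al. 2024) and to an MRF with a covariance graph (Boege et al. 2021). To our knowledge, it was open whether the consequences of one BN and one MRF on discrete variables can be computed at all. The difficulty is that a counterexample may need very many states per variable.

In this paper, we settle the question for the *combined models* defined in Sec. 2. They include a BN together with any number of MRFs, and any collection of factor graphs with a shared ordering.

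**Theorem 1.** *Whether a combined model $\Sigma$ on $n$ variables implies $X\perp Y\mid Z$ can be decided in time polynomial in $2^{n^2}$ and the size of $\Sigma$. If it does not, there is a counterexample in which at most $2^{n(n+3)/2}$ configurations have positive probability.*

**Theorem 2.** *The problem is EXPTIME-complete, even for one BN and one chordal MRF.*

Our algorithm starts from the *chase* of database theory (Aho, Beeri and Ullman 1979; Maier, Mendelzon and Sagiv 1979), which Wong, Butz and Wu (2000) applied to saturated probabilistic statements. As in weakly acyclic chases (Fagin et al. 2005), new values are created in a fixed order. The chase reasons only about which configurations can occur. We add a rule that reasons about their probabilities, by interpreting each new value as a random sample and applying Gibbs' inequality.

Linear programming has been used before to derive independencies (Bouckaert et al. 2010), and conditionally independent copies are a standard tool for information inequalities (Zhang and Yeung 1998). What is new here is that, once our rules stop, a solution of the linear program can be turned back into a distribution. This makes the method complete.

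In the next section, we define combined models. We then establish two structural facts that limit the size of the search. After that, we describe the algorithm and prove Theorem 1. We finish with the lower bound.

## 2 COMBINING FACTOR GRAPHS

The variables are indexed by $V=\{1,\dots,n\}$, and $[k]=\{1,\dots,k\}$. Each variable has finitely many states, with no bound on their number. A configuration $x_A$ of a set $A$ is *possible* if $P(x_A)>0$. We set $P(x_\emptyset)=1$.

**Constraints.** Fix a directed acyclic graph $D$ whose edges point from smaller to larger indices. A set is *ancestral* if it contains the parents $\mathrm{pa}(k)$ of each of its members $k$.

A *constraint* is a triple $(B,A,F)$. Here $B\subseteq A$ are ancestral sets, and $F$ is a family of subsets of $A$ that covers $A\setminus B$. A distribution satisfies the constraint if there are nonnegative functions $f_C$ such that

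$$P(x_A)=P(x_B)\prod_{C\in F}f_C(x_C)\qquad\text{for all }x_A. \tag{1}$$

So, $F$ is a factor graph for a conditional distribution. We call $B$ and the members of $F$ the *scopes* of the constraint.

**Combined models.** A *combined model* $\Sigma$ is a finite list of constraints that includes

$$\big([k-1],\,[k],\,\{\{k\}\cup\mathrm{pa}(k)\}\big),\qquad k=1,\dots,n. \tag{2}$$

These say that $D$ is a BN for $P$. They are vacuous if $D$ is complete. The functions in different constraints are chosen separately.

Let $X,Y,Z$ be disjoint, with $X$ and $Y$ nonempty. We say that $\Sigma$ *implies* $X\perp Y\mid Z$ if this independence holds in every distribution satisfying $\Sigma$. The set $X\cup Y\cup Z$ need not be ancestral.

### 2.1 From BNs and MRFs to Combined Models

To combine a BN with an undirected factor graph, take the BN as $D$ and add $(\emptyset,V,F)$, where $F$ lists the argument sets of the function nodes. For an MRF, let $F$ list the maximal cliques.

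A statement $X'\perp Y'\mid Z'$ whose variables form an ancestral set $A$ is equivalent to the constraint $(\emptyset,A,\{X'\cup Z',Y'\cup Z'\})$. By taking $D$ complete, we can therefore express any list of statements whose variable sets are nested.

When there are zeros, the global Markov property of an MRF is weaker than factorization (see Geiger, Meek and Sturmfels 2006). It is equivalent to a list of at most $3^n$ saturated statements, so Theorem 1 covers both readings of an MRF.

### 2.2 From Directed Factor Graphs to Combined Models

Frey's local normalization condition groups the variables into components. The functions belonging to a component, including its normalization functions, multiply to give the conditional distribution of that component. An undirected graph is a single component.

We say that several such graphs *share an ordering* if the variables can be numbered so that, in each graph, the components are intervals and every function involves only its own and earlier components. A component $\{s+1,\dots,t\}$ then gives a constraint $([s],[t],F)$, with $D$ complete. In keeping with (1), we place no normalization requirement on configurations of the earlier variables that cannot occur.

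## 3 BEYOND SEPARATION RULES

Three small examples show what an algorithm must handle.

First, combining graphs can remove a dependence. The BN $a\to z\leftarrow b$ gives $a\perp b$, and the MRF $a-b-z$ gives $a\perp z\mid b$. Together they imply $a\perp z$, which neither graph shows.

Second, zeros matter. For positive distributions, the BN $a\to b\to c$ and the MRF $a-c-b$ imply that $a$ is independent of $(b,c)$. Yet three copies of one fair bit satisfy both graphs.

Third, normalization matters. Suppose that $P(z\mid a,b)=f(a,z)g(b,z)$, that all four binary parent configurations are possible, and that $P(\cdot\mid 0,0)=P(\cdot\mid 1,1)$. Then

$$P(z\mid 0,1)\,P(z\mid 1,0)=P(z\mid 0,0)^2 .$$

Taking logarithms and averaging under $P(\cdot\mid 0,0)$ shows that two relative entropies sum to zero. So, all four conditional distributions are equal.

### 3.1 Which Variables Can Influence Which

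We first identify the sets of variables that can share a copy of one random value. A constraint $(B,A,F)$ *splits* a set $S$ if $S\cap A$ can be divided into two nonempty parts so that no scope meets both. A nonempty set that no constraint splits is a *copy set*. Every singleton is a copy set.

By (2), every member of a copy set $S$ other than $\min S$ has a parent in $S$. So, an ancestral set that meets $S$ contains $\min S$.

If $S$ and $S'$ are copy sets and $\min S'\in S$, then $S\cup S'$ is a copy set. Indeed, for each constraint, either $S'\cap A$ is empty, or the two unsplit sets $S\cap A$ and $S'\cap A$ share the element $\min S'$.

It follows that there is a largest copy set $M_k$ with minimum $k$, and that $l\in M_k$ implies $M_l\subseteq M_k$. We obtain a partial order by writing $k\preceq l$ when $l\in M_k$. Let

$$\mathrm{up}(l)=\{k: k\preceq l,\ k\ne l\}.$$

Call a set *closed* if it contains $\mathrm{up}(l)$ for each of its members $l$. Ancestral sets are closed, and so are $\mathrm{up}(l)$ and $\mathrm{up}(l)\cup\{l\}$.

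**Lemma 1.** *If $P$ satisfies $\Sigma$, there are conditional distributions $p_k$ such that, for every closed set $W$,*

$$P(x_W)=\prod_{k\in W}p_k(x_k\mid x_{\mathrm{up}(k)}). \tag{3}$$

*Proof.* The *row at $j$* of a possible configuration of $[j-1]$ is the conditional distribution of $x_j$ given that configuration. We first prove the following claim for each $k$.

> (∗) If $j\notin M_k$, then possible configurations of $[j-1]$ that agree outside $M_k$ have the same row at $j$.

Build a set $S$ by considering $j=1,\dots,n$ in turn. Put $j$ in $S$ if $j\in M_k$, or if two possible configurations of $[j-1]$ that agree outside $S$ have different rows at $j$. Then $\min S=k$ and $M_k\subseteq S$. It suffices to show that $S$ is a copy set, because then $S=M_k$.

The rows at indices outside $S$ do not depend on $x_S$. So, by the chain rule, the distribution of $x_S$ given a possible $x_{V\setminus S}$ is $\prod_{i\in S}r_i(x_i\mid x_{\mathrm{pa}(i)})$, where the $r_i$ are the conditional distributions of the BN $D$.

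Suppose that $(B,A,F)$ splits $S$, with parts $S_1$ and $S_2$. It does not split $M_k$, so we may assume $M_k\cap A\subseteq S_1$. Since $A$ is ancestral, summing over $x_{S\setminus A}$ gives

$$P(x_{S\cap A}\mid x_{V\setminus S})=\prod_{i\in S\cap A}r_i(x_i\mid x_{\mathrm{pa}(i)}).$$

The right side involves only $x_A$, so it also equals $P(x_{S\cap A}\mid x_{A\setminus S})$. By (1), $S_1$ and $S_2$ are independent under this distribution.

Let $j=\min S_2$. The earlier members of $S\cap A$ all lie in $S_1$. Hence $r_j(\cdot\mid x_{\mathrm{pa}(j)})$ is the same for all possible $x$ with a given $x_{V\setminus S}$.

Two possible configurations of $[j-1]$ that agree outside $S$ extend to possible configurations of $V$ that agree outside $S$, because their rows coincide at each later index outside $S$. They therefore have the same row at $j$. As $j\notin M_k$, this contradicts $j\in S$, and (∗) follows.

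Now let $u$ and $u'$ be distinct possible configurations of $[l-1]$ that agree on $\mathrm{up}(l)$. Let $k$ be the first index at which they differ. Since $k\notin\mathrm{up}(l)$, the set $M_k$ is disjoint from $\mathrm{up}(l)\cup\{l\}$.

We construct a possible configuration $u''$ of $[l-1]$, starting with $u'_{[k]}$. At each later index in $M_k$, choose any state of positive conditional probability. At each later index outside $M_k$, use the state in $u$, which (∗) permits. By (∗), $u$ and $u''$ have the same row at $l$. Also, $u''$ agrees with $u'$ on $\mathrm{up}(l)\cup[k]$. Repeating this step leads to $u'$.

So, the row at $l$ depends only on $x_{\mathrm{up}(l)}$. This defines $p_l$ at possible arguments, and we define it arbitrarily elsewhere. The chain rule gives (3) for $W=V$. Summing out the variables outside a closed set, in decreasing order, gives the general case. ∎

### 3.2 A Small Space of Symbolic Configurations

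Fix the query $X\perp Y\mid Z$. We give each variable $k$ two kinds of symbolic state.

- The *seeds* are $0$ and $1$, except that a variable in $Z$ has only the seed $0$.
- There is one *fresh state* $\tau_k(c)$ for each coherent configuration $c$ of $\mathrm{up}(k)$. It will stand for a sample from $p_k(\cdot\mid c)$.

Coherence is defined along with the states, by induction on $k$. For each $i\preceq k$, a state $v$ of $k$ carries a *label* $\lambda_i(v)$. All labels of a seed are $*$. For $v=\tau_k(c)$, set

$$\lambda_k(v)=v,\qquad \lambda_i(v)=\lambda_i(c_i)\quad\text{for } i\in\mathrm{up}(k).$$

A symbolic configuration $x$ of a closed set is *coherent* if $\lambda_i(x_k)=\lambda_i(x_i)$ whenever $i\preceq k$.

In other words, a fresh state can appear only with the same upstream fresh states for which it was created, although the upstream seeds may change. A seed can have only seeds upstream.

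**Lemma 2.**

*(i) A closed set has at most $N=2^{n(n+3)/2}$ coherent configurations.*

*(ii) Let $(B,A,F)$ be a constraint. If a configuration $x$ of $A$ agrees on each scope with some coherent configuration of $A$, then $x$ is coherent.*

*Proof.* (i) Choose the states in increasing order. Given the earlier ones, $x_k$ is a seed or a state $\tau_k(c)$, where $c$ differs from $x_{\mathrm{up}(k)}$ only by exchanging seeds. This leaves at most $2+2^{k-1}\le 2^{k+1}$ choices, and $\prod_k 2^{k+1}=N$.

(ii) Fix $i\in A$. Two members of $M_i\cap A$ that lie in a common scope have the same label $\lambda_i$ in $x$. The constraint does not split $M_i$, so this label is constant on $M_i\cap A$. ∎

## 4 ASCERTAINING INDEPENDENCE IN A COMBINED MODEL

An *entry* is a triple $(k,v,c)$, where $v$ is a symbolic state of $k$ and $c$ is a symbolic configuration of $\mathrm{up}(k)$. The entries of a configuration $x$ of a closed set $W$ are $(k,x_k,x_{\mathrm{up}(k)})$ for $k\in W$.

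The algorithm maintains a set $E$ of entries, which stand for conditional probabilities known to be positive. A configuration of a closed set is *live* if all its entries are in $E$. The algorithm also maintains, for each $k$, a symmetric relation of being *linked at $k$*. Linked configurations stand for equal conditional distributions.

**The linear program.** There is a real unknown $\ell_k(v\mid c)$ for each entry in $E$. For a live configuration $x$, and a subset $K$ of its variables, write

$$\ell_K(x)=\sum_{k\in K}\ell_k(x_k\mid x_{\mathrm{up}(k)}).$$

Each constraint $(B,A,F)$ also has its own unknowns $g_C(x_C)$, one for each $C\in F$ and each restriction $x_C$ of a live configuration of $A$. The conditions are as follows.

- **(L1)** $\ell_{A\setminus B}(x)=\sum_{C\in F}g_C(x_C)$, for each constraint and each live configuration $x$ of $A$.
- **(L2)** $\ell_k(v\mid c)=\ell_k(v\mid c')$, whenever $c$ and $c'$ are linked at $k$ and both entries are in $E$.
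- **(L3)** $\ell_k(\tau_k(c)\mid c')\le\ell_k(\tau_k(c)\mid c)$, whenever both entries are in $E$.

The solutions form a convex cone.

**The rules.** Let $\mathbf 0$ be the configuration with seed $0$ everywhere. Let $\mathbf 1$ have seed $1$ outside $Z$ and seed $0$ on $Z$. Start with the entries of $\mathbf 0$ and $\mathbf 1$, and no links. Apply the following rules, in any order, until none adds anything.

1. If $c$ is a live configuration of $\mathrm{up}(k)$, add $(k,\tau_k(c),c)$.
2. For a constraint $(B,A,F)$, if a configuration $x$ of $A$ agrees on each scope with some live configuration of $A$, add all entries of $x$.
3. If $c$ and $c'$ are linked at $k$ and $(k,v,c)\in E$, add $(k,v,c')$.
4. If an inequality (L3) holds with equality in every solution, link its $c$ and $c'$ at $k$.

Rule 4 performs the deduction in the third example of Sec. 3.

Three facts hold throughout, by induction on the steps.

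- For every $(k,v,c)\in E$, the configuration $c$ is live and $(c,v)$ is coherent. So, live configurations are coherent. For Rule 2 this uses Lemma 2(ii).
- If $(k,\tau_k(c),c')\in E$, then $(k,\tau_k(c),c)\in E$. This is because only Rule 1 introduces new states.
- Linked configurations are live and have the same labels. This is because a link arises from a coherent pair $(c',\tau_k(c))$. It ensures that Rule 3 preserves coherence.

In particular, the rules stop after finitely many steps.

**The test.** From now on, let $W$ be the smallest closed set containing $X\cup Y\cup Z$. For a configuration $u$ of $W$ consisting of seeds, let $\bar u$ be obtained by exchanging $0$ and $1$ outside $Z$. A *mixture* is such a configuration $y$ that is $0$ on $X$ and $1$ on $Y$, and for which both $y$ and $\bar y$ are live.

The algorithm answers "not implied" if the final linear program has a solution with

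$$\ell_W(y)+\ell_W(\bar y)<\ell_W(\mathbf 0)+\ell_W(\mathbf 1)\qquad\text{for every mixture }y. \tag{4}$$

This includes the case in which there are no mixtures. Otherwise, it answers "implied".

### 4.1 From a Counterexample to a Solution

Suppose that $P$ satisfies $\Sigma$ and violates $X\perp Y\mid Z$. We construct a solution satisfying (4).

Take the $p_k$ from Lemma 1, and define a random map $h$ from symbolic states to actual states. First draw $\xi_Z=\xi'_Z$ from $P$. Complete it to $\xi$ and to $\xi'$ independently, using the conditional distribution given $Z$. The seeds $0$ and $1$ of variable $k$ map to $\xi_k$ and $\xi'_k$.

Then, for $k=1,\dots,n$, draw each $h(\tau_k(c))$ from $p_k(\cdot\mid h(c))$, using new randomness for each draw. The probability space is finite.

We claim that, at every stage, the following hold with probability one.

- **(a)** $p_k(h(v)\mid h(c))>0$ for every $(k,v,c)\in E$.
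- **(b)** $p_k(\cdot\mid h(c))=p_k(\cdot\mid h(c'))$ whenever $c$ and $c'$ are linked at $k$.

They hold initially, because $\xi$ and $\xi'$ are possible. Suppose that they hold at some stage. By (3), $h$ maps live configurations to possible ones. So, the numbers

$$\ell_k(v\mid c)=\mathbb E\log p_k(h(v)\mid h(c)),\qquad g_C(x_C)=\mathbb E\log f_C(h(x_C)) \tag{5}$$

are finite. They satisfy (L1) by (1) and (3), and (L2) by (b).

For (L3), note that $h(c)$ and $h(c')$ are determined before $h(\tau_k(c))$ is drawn. Writing KL for relative entropy, we have

$$\ell_k(\tau_k(c)\mid c)-\ell_k(\tau_k(c)\mid c')=\mathbb E\,\mathrm{KL}\big(p_k(\cdot\mid h(c))\,\big\|\,p_k(\cdot\mid h(c'))\big)\ge 0. \tag{6}$$

Thus (5) solves the current linear program.

We now check that each rule preserves (a) and (b). Rule 1 does so by the way $h(\tau_k(c))$ is drawn. In Rule 2, every factor on the right of (1) is positive at $h(x)$. So, $h(x)$ is possible, and all its factors in (3) are positive. Rule 3 preserves (a) because of (b). If Rule 4 applies, then (6) is zero, so the two conditional distributions are equal with probability one. This proves the claim, and (5) solves the final program.

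It remains to check (4). The pair $(\xi_W,\xi'_W)$ has distribution

$$\mu(u,u')=P(u)P(u')/P(u_Z)$$

on pairs that share a possible configuration of $Z$. Given a mixture $y$, let $\sigma$ exchange $u_k$ and $u'_k$ at the indices where $y_k=1$. Then $\sigma$ is an involution, and $\sigma(\xi_W,\xi'_W)=(h(y),h(\bar y))$. By (3),

$$\ell_W(\mathbf 0)+\ell_W(\mathbf 1)-\ell_W(y)-\ell_W(\bar y)=\mathrm{KL}(\mu\,\|\,\mu\circ\sigma).$$

If this were zero, $(\xi_X,\xi'_Y,\xi_Z)$ would have the same distribution as $(\xi_X,\xi_Y,\xi_Z)$. But $\xi_X$ and $\xi'_Y$ are independent given $\xi_Z$, so $P$ would satisfy the query. Hence (4) holds.

### 4.2 From a Solution to a Counterexample

Conversely, suppose that the final program has a solution satisfying (4). Rule 4 adds nothing, so each inequality (L3) with unlinked $c,c'$ is strict in some solution. Adding small positive multiples of these solutions, we obtain a solution $(\ell,g)$ that satisfies (4) and makes all those inequalities strict.

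As the states of variable $k$, take the $v$ that occur in entries $(k,v,c)\in E$. For live $c$, define

$$p_k(v\mid c)=\begin{cases}w_k(v)\,e^{m\ell_k(v\mid c)}&\text{if }(k,v,c)\in E,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

We will choose a large number $m$ and positive weights $w_k(v)$.

**Normalization.** Fix $k$. Call two live configurations of $\mathrm{up}(k)$ equivalent if they have entries for the same states $v$, with the same values of $\ell_k$. Linked configurations are equivalent, by Rule 3 and (L2). Choose representatives $c_1,\dots,c_r$ of the classes, and put $t_j=\tau_k(c_j)$. By Rule 1, $(k,t_j,c_j)\in E$.

Define an $r\times r$ matrix by

$$G_{ij}=\exp\big(m[\ell_k(t_j\mid c_i)-\ell_k(t_j\mid c_j)]\big)$$

if $(k,t_j,c_i)\in E$, and by $G_{ij}=0$ otherwise. Distinct representatives are not linked, so every off-diagonal exponent is negative. Therefore $G$ tends to the identity matrix as $m\to\infty$.

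In terms of $z_j=w_k(t_j)e^{m\ell_k(t_j\mid c_j)}$, the distributions (7) are normalized exactly when

$$\sum_j G_{ij}z_j=1-\sum_{v\notin\{t_1,\dots,t_r\}}p_k(v\mid c_i),\qquad i=1,\dots,r. \tag{8}$$

For large $m$, $G$ is invertible and $G^{-1}$ maps the all-ones vector to a positive vector. Fix $m$ so large that this holds for every $k$, and that

$$e^{m[\ell_W(\mathbf 0)+\ell_W(\mathbf 1)]}>\sum_{\text{mixtures }y}e^{m[\ell_W(y)+\ell_W(\bar y)]}. \tag{9}$$

This is possible by (4). There is then an $\varepsilon>0$ with the following property. Whatever weights in $(0,\varepsilon)$ we give to the states other than the $t_j$, the system (8) has a positive solution. In particular, the seed weights can vary freely in $(0,\varepsilon)$.

Define $p_k(\cdot\mid c)$ arbitrarily when $c$ is not live, and let $P=\prod_k p_k$. This distribution satisfies (3) on every closed set. Its possible configurations on a closed set are exactly the live ones. Indeed, the first entry of a configuration that is missing from $E$ has a live $c$, and so contributes a zero.

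**The constraints hold.** Take a constraint $(B,A,F)$, and assign each $k\in A\setminus B$ to one member of $F$ that contains it. If $x_C$ is the restriction of a live configuration of $A$, put

$$f_C(x_C)=e^{mg_C(x_C)}\prod_{k\text{ assigned to }C}w_k(x_k).$$

Otherwise, put $f_C(x_C)=0$.

For live $x_A$, (1) follows from (L1). If $x_A$ is not live, then, since Rule 2 adds nothing, there is a scope on which it agrees with no live configuration of $A$. The corresponding factor, $P(x_B)$ or $f_C(x_C)$, is zero. So, both sides of (1) vanish.

**The query fails.** Consider

$$\Delta=P(0_X,0_Y,0_Z)\,P(1_X,1_Y,0_Z)-P(0_X,1_Y,0_Z)\,P(1_X,0_Y,0_Z).$$

By coherence, a live configuration of $W$ with seeds on $X\cup Y\cup Z$ has seeds everywhere. So, each of these four probabilities is a sum of terms

$$e^{m\ell_W(u)}\prod_{k\in W}w_k(u_k)$$

over live seed configurations $u$. Thus $\Delta$ is a polynomial in the seed weights alone.

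Consider the coefficient of

$$\prod_{k\in W\setminus Z}w_k(0)w_k(1)\prod_{k\in Z}w_k(0)^2 .$$

Only pairs $(u,\bar u)$ contribute to it. The first product in $\Delta$ contributes at least the left side of (9). The second contributes exactly the right side. So, the coefficient is positive and $\Delta$ is not the zero polynomial.

Some seed weights in $(0,\varepsilon)$ therefore give $\Delta\ne0$. The resulting distribution satisfies $\Sigma$, violates $X\perp Y\mid Z$, and has at most $N$ possible configurations.

### 4.3 Running Time and Consequences

The sets $M_k$ can be found by inspecting all subsets of $V$. There are at most $nN$ entries and $nN^2$ links, and every step adds at least one. By Lemma 2(ii), Rule 2 need only inspect coherent configurations.

The linear programs have small integer coefficients, and their size is polynomial in $N$ and the size of $\Sigma$. They are homogeneous, so a strict inequality can be tested by requiring a slack of at least $1$. Linear programming takes polynomial time (Khachiyan 1979). This proves Theorem 1. ∎

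By running the algorithm on every query, we can list all independencies of a combined model in exponential time. So, we can also decide whether the model implies a further BN, even one that orders the variables differently.

A BN without v-structures is equivalent to a chordal MRF. Theorem 1 therefore shows that the undecidability found by Li (2024) requires both networks to have v-structures, and requires that they have no common topological order.

## 5 EXPONENTIAL TIME IS NECESSARY

We prove Theorem 2 in two steps. First we imitate functional dependencies with a BN and an MRF. Li (2024) did this with two BNs, using sufficient statistics. Then we use the dependencies to run a logic program, in the spirit of the lower bounds for database dependencies of Chandra, Lewis and Makowsky (1981). The notation in this section is independent of Sec. 4.

### 5.1 From Dependencies to a BN and an MRF

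A *dependency system* has a set $I$ of inputs, a set $O$ of outputs, and a list of dependencies $L\Rightarrow u$, with $L\subseteq I\cup O$ and $u\in O$. Two outputs $c$ and $y$ are distinguished, and $c$ is not the right side of any dependency.

A *realization* assigns to each output a function on $\{0,1\}^I$, with the inputs acting as coordinate functions. For each dependency $L\Rightarrow u$, points that agree on $L$ must agree on $u$.

Let $\mathbf 0$ and $\mathbf 1$ be the two constant points of the cube. The system *collapses* if every realization with $c(\mathbf 0)=c(\mathbf 1)$ has $y(\mathbf 0)=y(\mathbf 1)$.

From such a system we build two graphs.

- **The BN.** The inputs have no parents. For an output $u$ with dependencies $L_1\Rightarrow u,\dots,L_r\Rightarrow u$, create a chain $u^1\to\cdots\to u^r\to u$. The first node of this chain has all inputs as parents. When $r=0$, that node is $u$. One further node $\hat y$ has all inputs as parents.
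- **The MRF.** Make $I\cup O$ a clique. Join each $u^j$ to the members of $L_j$, and join $\hat y$ to $y$. This graph is chordal.

**Lemma 3.** *The two graphs imply $\hat y\perp I\mid c$ if and only if the system collapses. This holds under either reading of the MRF.*

*Proof.* Suppose that a realization has $c(\mathbf 0)=c(\mathbf 1)$ and $y(\mathbf 0)\ne y(\mathbf 1)$. Let the inputs be independent fair bits. Give every node in the chain of $u$ the value of the function $u$, and set $\hat y=y$.

This distribution satisfies the BN. It factorizes over the cliques of the MRF, because each node outside $I\cup O$ is a function of its neighbors. Given $c=c(\mathbf 0)$, the node $\hat y$ is a nonconstant function of the inputs. So, the independence fails.

Now suppose that the system collapses, and let $P$ satisfy both graphs. Fix a state $\gamma$ of $c$, and input configurations $\alpha,\alpha'$ that are each possible together with $\gamma$. Order the states of every node, making $\gamma$ the least state of $c$.

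For $s\in\{0,1\}^I$, define a configuration $x^s$. Input $i$ takes the state $\alpha_i$ if $s_i=0$, and $\alpha'_i$ otherwise. Every other node, in topological order, takes its least state of positive probability given its parents. The inputs are independent, so $x^s$ is possible. Also, $x^{\mathbf 0}_c=x^{\mathbf 1}_c=\gamma$.

We claim that the functions $u(s)=x^s_u$ form a realization. Suppose that $x^s$ and $x^{s'}$ agree on $L_j$. By the MRF, the distribution of $u^j$ given all other nodes depends only on $L_j$. So, $x^s$ remains possible when its state of $u^j$ is replaced by the one in $x^{s'}$. Minimality gives $x^s_{u^j}\le x^{s'}_{u^j}$, and symmetry gives equality. The rest of the chain is chosen as a function of this state, so $x^s_u=x^{s'}_u$.

Since the system collapses, $x^{\mathbf 0}_y=x^{\mathbf 1}_y$. The distribution of $\hat y$ given all other nodes depends only on the inputs, by the BN, and only on $y$, by the MRF. Hence $P(\hat y\mid\alpha,\gamma)=P(\hat y\mid\alpha',\gamma)$, as required. ∎

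### 5.2 From Logic Programs to Dependencies

A Datalog program over $\{0,1\}$ is a finite list of clauses

$$R_0(t_0)\leftarrow R_1(t_1),\dots,R_m(t_m),\qquad m\ge0.$$

Each $t_j$ is a tuple of variables and constants $0,1$, and the variables range over $\{0,1\}$. A fact is *derivable* if it is the head of an instance of a clause whose body facts are derivable. Deciding whether a given program derives a given nullary predicate $Q$ is EXPTIME-complete (Dantsin et al. 2001, Theorem 4.5 and its proof). By introducing copies $R'(t)\leftarrow R(t)$, we may assume that no predicate occurs twice in one clause.

We represent a fact by the failure of a function to depend on one input $a$. The other inputs form the *context* $J$. They consist of $p$ and $q$, which stand for the two constants, and disjoint blocks $I_R$, with one input for each argument position of each predicate $R$.

Each clause specifies a set of *ties* between context inputs. Two positions holding the same variable are tied. A position holding $0$ is tied to $p$, and one holding $1$ is tied to $q$. When $p=0$ and $q=1$, a context describes an instance of the clause exactly when its tied inputs are equal.

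The outputs are $c$, $y$, one $u_R$ for each predicate, $d_{ij}$ for distinct inputs $i,j$, and $e_{ij}$ for distinct $i,j\in J$. The dependencies are as follows.

- **(D1)** $c\Rightarrow d_{ij}$, and $i,j\Rightarrow d_{ij}$.
- **(D2)** $c\Rightarrow e_{ij}$, and $a,d_{ij}\Rightarrow e_{ij}$.
- **(D3)** $a,p,q,I_R\Rightarrow u_R$, for each predicate $R$.
- **(D4)** $J,\ u_{R_1},\dots,u_{R_m},\ \{e_{ij}: i,j\text{ tied}\}\Rightarrow u_{R_0}$, for each clause.
- **(D5)** $p,d_{aq}\Rightarrow y$, and $p,q,u_Q\Rightarrow y$, and $q,d_{ap}\Rightarrow y$.

**Lemma 4.** *This system collapses if and only if $Q$ is derivable.*

*Proof.* Suppose that $Q$ is derivable, and take a realization with $c(\mathbf 0)=c(\mathbf 1)$. By (D1), $d_{ij}$ is constant on the points with $s_i=s_j$. By (D2), on those points $e_{ij}$ depends only on $a$, and it agrees at $\mathbf 0$ and $\mathbf 1$. So, it too is constant there.

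We claim that if $R(t)$ is derivable, then $u_R$ does not depend on $a$ in any context with $p=0$, $q=1$ and $s_{I_R}=t$. Use induction on the derivation, and take a context describing its last clause instance. In this context, nothing on the left of (D4) depends on $a$, so neither does $u_R$. By (D3), the same holds in every context that agrees with it on $p$, $q$ and $I_R$.

Now consider four points: $\mathbf 0$, the point with $(a,p,q)=(1,0,1)$, the point with $(a,p,q)=(0,0,1)$, and $\mathbf 1$. In the middle two, all other inputs are $0$. The three dependencies in (D5) show, in turn, that consecutive points agree on $y$. So, the system collapses.

Suppose instead that $Q$ is not derivable. Put $c(s)=s$, except that $c(\mathbf 1)=\mathbf 0$. Put

$$d_{ij}=s_i-s_j,\qquad e_{ij}=a\,|s_i-s_j|,$$

and let $y=1$ if $p+q-a\ge1$, and $y=0$ otherwise. Let $u_R=0$ if $p=q$ or if $R(s_{I_R}\oplus p)$ is derivable, where $\oplus\,p$ adds $p$ to each coordinate modulo $2$. Otherwise, let $u_R=a$.

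Dependencies (D1)–(D3) hold by inspection. For (D4), fix a context. If it makes $u_{R_0}$ identically zero, there is nothing to check. Otherwise, $p\ne q$ and the head fact is not derivable. Then either a tie fails, so some $e_{ij}$ on the left equals $a$, or a body fact is not derivable, so some $u_{R_j}$ equals $a$. In both cases the left side determines $u_{R_0}$.

The first and third left sides in (D5) determine $p+q-a$. For the second, $y=p$ when $p=q$, and $u_Q=a$ when $p\neq q$. So, this is a realization. It has $c(\mathbf 0)=c(\mathbf 1)$, $y(\mathbf 0)=0$ and $y(\mathbf 1)=1$. ∎

Both constructions take polynomial time. Lemmas 3 and 4 give EXPTIME-hardness, and Theorem 1 gives membership. This proves Theorem 2. ∎

## 6 CONCLUSIONS

The independencies implied jointly by directed and undirected models can be computed exactly, provided that the directed models agree on an ordering. Two kinds of reasoning suffice: deducing which configurations must be possible, and applying Gibbs' inequality to expected log-probabilities. An independence that they fail to establish has a counterexample of singly exponential size.

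The cost cannot be made polynomial. Since P ≠ EXPTIME by the time hierarchy theorem, no graphical language can offer both a polynomial-time conversion from a BN–MRF pair and a polynomial-time rule that reads off exactly the pair's independencies. We have not determined whether the exponent $n^2$ in Theorem 1 can be reduced to $n$.
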